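# Conservative Optimistic Agents are Minimax Optimal on Classes Compact in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many $\varepsilon$-suboptimal steps a deterministic reinforcement learning agent must take when its class of environments is compact in total variation. In the worst case over classes with covering numbers $N(r)$, the answer is governed by $\varepsilon^{-2}\big(\int_\varepsilon^1\sqrt{N(r)}\,dr\big)^2$. In dimension $d$ the exponent of $1/\varepsilon$ is therefore $\max\{2,d\}$, where earlier bounds give $d+2$. The upper and lower bounds also agree in the horizon and the confidence. One optimistic agent handles all $\varepsilon$ at once, at the cost of an iterated logarithm that cannot in general be avoided.

## 1 Introduction

An agent that knows a set containing its environment can hope to act optimally in the end. We ask how the number of errors it makes along the way depends on the geometry of that set. Sunehag and Hutter [SH12] study optimistic agents for classes that are compact in a strong distance $\tilde d$: the total variation distance between entire futures, maximized over histories and policies. Their result for such classes is asymptotic. Finite error bounds have been obtained by replacing the class with an $\varepsilon$-cover and paying about $\varepsilon^{-2}$ errors for each of its members [LHS13]. For a class of dimension $d$, meaning that its covering numbers satisfy $N(r)=O(r^{-d})$, this gives $\varepsilon^{-d-2}$ errors.

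That argument only uses that nearby environments have nearby values. What does it gain an agent that they are close over their entire futures? We show that it gains up to two dimensions. With values normalized to $[0,1]$, discount factor $\gamma$ and failure probability $\delta$, the worst-case number of $\varepsilon$-errors is

$$
\frac{\log(1/\delta)}{(1-\gamma)\,\varepsilon^{2}}\left(\int_{\varepsilon}^{1}\sqrt{N(r)}\,dr\right)^{2},
$$

up to absolute constants in front and in the lower limit of the integral. The dependence on $\varepsilon$ is as follows.

| Dimension | Covering bound, ignoring logarithms | Minimax order |
|---|---|---|
| $d<2$ | $\varepsilon^{-d-2}$ | $\varepsilon^{-2}$ |
| $d=2$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| $d>2$ | $\varepsilon^{-d-2}$ | $\varepsilon^{-d}$ |

Below dimension two, an infinite class has the same rate as a finite one. The reason is that two environments at distance $r$, both near the truth, can disagree by $\varepsilon$ on only about $(r/\varepsilon)^2$ occasions in a lifetime. The agent cannot reliably tell them apart, but their disagreements run out.

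The right dependence on the horizon needs a second idea. In the terminology of [SH12], a *liberal* agent reconsiders its optimistic hypothesis at every step, while a *conservative* agent holds on to it. Their agents for stochastic environments are liberal, and we show that these can make order $(1-\gamma)^{-d}$ errors. Our agent is conservative. It interrupts a plan only when a rival hypothesis promises a gain larger than the disagreement among the surviving hypotheses about that plan.

**Related work.** The theorem for compact classes in [SH12] assumes a differentiability property of the class and a given sequence of confidence radii. We need neither. The optimistic framework is developed further in [SH15]. The closest quantitative result is that of Lattimore, Hutter and Sunehag [LHS13]. In our normalization they prove a bound of $N/((1-\gamma)\varepsilon^2)$, times logarithmic factors, for $N$ environments and a fixed $\varepsilon$, together with a nearly matching lower bound. They extend it by covering to classes that are compact in a weaker, value-based sense. Randomized agents can be asymptotically optimal on countable classes [LLOH16, CCH19]. Bounds holding for all $\varepsilon$ simultaneously were studied for episodic MDPs in [DLB17].

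Several of our tools are borrowed. The chaining method follows [Dud67], and the integral of $\sqrt N$ is Pisier's entropy condition for processes with square-integrable increments [Pis83]. Lemma 2 is a sequential relative of Kontorovich's inequality for product measures [Kon24], and its restart argument is the one behind the John–Nirenberg inequality [JN61]. Testing hypotheses where they disagree follows [DLL09, LHS13]. The dynamic inconsistency of decisions based on a set of measures is well known [ES03].

**Background.** In cycle $t$ the agent takes an action $a_t$ and receives an observation $o_t$ and a reward $r_t\in[0,1]$, all from finite sets. The history of the first $t$ cycles is $h_t$. An environment $\nu$ specifies a distribution $\nu(o,r\mid h,a)$ for every history and action. As in [SH12, LHS13], an agent or policy $\pi$ is a function from histories to actions. Running $\pi$ in $\nu$ from $h$ gives a measure $P^\pi_\nu(\cdot\mid h)$ on infinite continuations, which is defined even if $h$ has probability zero under $\nu$. For $\gamma\in(0,1)$ let

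$$
V^\pi_\nu(h_t)=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{s>t}\gamma^{s-t-1}r_s\,\Big|\,h_t\Big],\qquad V^*_\nu=\max_\pi V^\pi_\nu .
$$

Every environment has a policy that is optimal at all histories. We put $H=\lceil 1/(1-\gamma)\rceil$, so that $\gamma^H\le 1/2$.

The true environment is $\mu$. The *gap* at time $t$ is $\Delta_t=V^*_\mu(h_t)-V^\pi_\mu(h_t)$. Time $t$ is an *$\varepsilon$-error* if $\Delta_t>\varepsilon$, and $L(\varepsilon)$ is the total number of $\varepsilon$-errors. For unnormalized values, replace $\varepsilon$ by $(1-\gamma)\varepsilon$.

With $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, the distance of [SH12] is

$$
\tilde d(\nu,\nu')=\sup_{h,\pi}\mathrm{TV}\big(P^\pi_\nu(\cdot\mid h),P^\pi_{\nu'}(\cdot\mid h)\big).
$$

We often use that

$$
|\mathbb E_Pf-\mathbb E_Qf|\le(\sup f-\inf f)\,\mathrm{TV}(P,Q).\tag{1}
$$

In particular $V^*_\nu(h)$ is continuous in $\nu$. For a compact class $\mathcal M$, let $N(r)$ be the least number of closed balls of radius $r$, centered in $\mathcal M$, that cover $\mathcal M$. For any nonincreasing function $n\ge1$ write

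$$
I_n(\varepsilon)=\int_\varepsilon^1\sqrt{n(r)}\,dr .
$$

Compactness in $\tilde d$ is a strong assumption. Two coins with different biases, tossed forever, are at distance one, so the class of all MDPs of a given size is not compact in this sense. Typical compact classes have finitely many persistent regimes, together with a continuum of parameters about which only a bounded amount of evidence can be gathered. An example is a collection of sites that can each be tried once, with success probabilities $\frac12+g(j)$, where $g$ ranges over a compact subset of $\ell_2$ and $|g|\le\frac14$.

The letter $C$ denotes an absolute constant that may change from line to line.

**Outline.** Section 2 defines the agent and proves the upper bound. Section 3 gives the lower bounds. Section 4 shows that the liberal agent of [SH12] does not attain the optimal rate.

## 2 Compact Classes

The agent covers $\mathcal M$ by finitely many cells of a fixed size and only ever excludes whole cells. It acts in episodes, following an optimistic plan in each, and it runs tests when the surviving environments disagree about the outcome of the plan. All choices below are made by fixed rules, so the agent is a function of the history.

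**Cells.** For $k\ge4$ let $\mathcal S_k$ be the centers of a cover by $N_k=N(2^{-k})$ balls of radius $2^{-k}$. We regard these sets as the levels of a forest. The *roots* are the points of $\mathcal S_4$, and each $s\in\mathcal S_k$ with $k\geq 5$ is given a parent $s^-\in\mathcal S_{k-1}$ with $\tilde d(s,s^-)\le2^{1-k}$. A root counts as its own descendant. The *cell* of a root $c$ is

$$
B_c=\{\nu\in\mathcal M:\ \text{for all }k\ge4,\text{ some level-}k\text{ descendant of }c\text{ is within }2^{1-k}\text{ of }\nu\}.
$$

Cells are closed, and they cover $\mathcal M$. Indeed, given $\nu$, pick a point of $\mathcal S_j$ within $2^{-j}$ of $\nu$ for each $j$. Infinitely many of these points have the same root, and their level-$k$ ancestors are within $2^{1-k}$ of $\nu$. All members of $B_c$ and all descendants of $c$ are within $1/8$ of $c$.

Let $n_k(c)$ be the number of level-$k$ descendants of $c$. For $m\ge1$ put

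$$
J_m(c)=\sum_{k=4}^{m+4}2^{-k}\sqrt{n_k(c)},\qquad J_m=\sum_{k=4}^{m+4}2^{-k}\sqrt{N_k}.
$$

Minkowski's inequality, the term $k=4$, and the monotonicity of $N$ give, respectively,

$$
\sum_cJ_m(c)^2\le J_m^2,\qquad N_4\le256J_m^2,\qquad J_m\le2I_N(2^{-m-5}).\tag{2}
$$

**Episodes.** Suppose an episode starts at time $\sigma$, and let $\mathcal M_\sigma$ be the union of the surviving cells. Put $U(h)=\max_{\nu\in\mathcal M_\sigma}V^*_\nu(h)$. Choose $\nu^*\in\mathcal M_\sigma$ attaining $U(h_\sigma)$, and a policy $\pi^*$ that is optimal for $\nu^*$ at all histories. For $x\in[0,1]$ let

$$
\tau_x=\min\{t>\sigma:\ U(h_t)-V^*_{\nu^*}(h_t)>x\ \text{ or }\ t=\sigma+H\}.
$$

Let $f(x)$ be the largest total variation distance between the laws of $h_{\tau_x}$ under two members of $\mathcal M_\sigma$, when $\pi^*$ is run from $h_\sigma$. If $x\le x'$, then $h_{\tau_x}$ is a function of $h_{\tau_{x'}}$. Hence $f:[0,1]\to[0,1]$ is nondecreasing, and $\eta=\sup\{x:f(x)\ge x\}$ satisfies $f(\eta)=\eta$ by the Knaster–Tarski theorem. We call $\eta$ the *tolerance* of the episode. The agent follows $\pi^*$ until $\tau=\tau_\eta$.

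For $\sigma\le t<\tau$, write $\eta_t=\eta$. Let $D_t$ be the largest total variation distance between the laws of $h_\tau$ under two members of $\mathcal M_\sigma$, when $\pi^*$ is run from $h_t$. By construction,

$$
D_\sigma=\eta.\tag{3}
$$

**Tests.** For each $m\ge1$, an *$m$-test* starts at the first time $t$ in the episode, if any, at which $D_t>2^{-m}$. Choose an indicator function $Y$ of $h_\tau$ such that the predictions $p(\nu)=\mathbb E^{\pi^*}_\nu[Y\mid h_t]$ of some two members of $\mathcal M_\sigma$ differ by more than $2^{-m}$. There are two types of test.

- **(a)** If there are a surviving root $c$ and a $\nu\in B_c$ with $|p(\nu)-p(c)|>2^{-m}/3$, then one such root receives an *$m$-strike*.

- **(b)** Otherwise the predictions of two surviving roots differ by more than $2^{-m}/3$. Let $\hat p$ be the weighted average of $p(c)$ over all roots, with weights $\exp(-\frac12\sum_i(p_i(c)-Y_i)^2)$, where $i$ runs over the earlier $m$-tests of type (b). Choose a surviving root $c$ with $|p(c)-\hat p|>2^{-m}/6$. At time $\tau$, add $(p(c)-Y)^2-(\hat p-Y)^2$ to its *$m$-debt*.

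Let $m(\varepsilon)$ be the integer $m$ with $\varepsilon/16<2^{-m}\le\varepsilon/8$. Given $\delta\in(0,1/2]$ and a preferred accuracy $\varepsilon_0\in(0,1)$, put

$$
\delta_m=\frac{\delta}{8(1+|m-m(\varepsilon_0)|)^2},\qquad \Lambda_m=\log\frac1{\delta_m}.
$$

Then $\sum_m\delta_m\le\delta/2$ and $\Lambda_m\ge1$. The absolute constant $C_1$ below is fixed in Lemma 3.

> **Algorithm 1: Conservative Optimistic Agent ($\pi^\circ$).**
> **Require:** a compact class $\mathcal M$ and parameters $\gamma,\delta,\varepsilon_0$.
> 1. Start with all roots surviving, no strikes and zero debts.
> 2. At the current time $\sigma$, form $\mathcal M_\sigma$. If it is empty, take a fixed action forever.
> 3. Choose $\nu^*$, $\pi^*$ and the tolerance $\eta$.
> 4. Follow $\pi^*$ until $\tau_\eta$, carrying out the tests.
> 5. Exclude each surviving root $c$ that, for some $m$, has more than $C_14^mJ_m(c)^2\Lambda_m$ $m$-strikes or an $m$-debt above $C_1\Lambda_m$. Go to step 2.

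**Theorem 1 (Error bound, compact class).** *Let $\mathcal M$ be compact and let $\mu\in\mathcal M$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\varepsilon\in(0,1)$ simultaneously,*

$$
L(\varepsilon)\le C\,\frac{I_N(\varepsilon/512)^2}{(1-\gamma)\,\varepsilon^2}\,\log\frac{2+|\log(\varepsilon/\varepsilon_0)|}{\delta}.
$$

At $\varepsilon=\varepsilon_0$ the last factor is $\log(2/\delta)$. The bound is finite for every $\varepsilon$, so it also implies that $\Delta_t\to0$.

We begin with the fact that nearby environments have a limited supply of disagreement. Fix $m$, and number the $m$-tests $i=1,2,\dots$, with starting times $t_i$, outcomes $Y_i$ and predictions $p_i(\cdot)$. Tests that never take place contribute zero to all sums. The agent follows $\pi^*$ until the episode ends, so $p_i(\nu)=\mathbb E^{\pi^\circ}_\nu[Y_i\mid h_{t_i}]$. Each episode has at most one $m$-test, so $Y_i$ is known by time $t_{i+1}$. From now on we omit $\pi^\circ$ from probabilities and expectations.

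**Lemma 2 (Disagreement is square summable).** *Let $\nu,\nu'$ be within $1/4$ of $\mu$, and let $\tilde d(\nu,\nu')\le r$ with $r>0$. Put $x_i=p_i(\nu')-p_i(\nu)$. For all $j$ and all integers $\ell\ge0$, on the event $t_j<\infty$,*

$$
P_\mu\Big(\sum_{i\ge j}x_i^2>641\,r^2\ell\ \Big|\ h_{t_j}\Big)\le(3/4)^\ell .
$$

*In particular, $\mathbb E_\mu[\sum_{i\ge j}x_i^2\mid h_{t_j}]\le Cr^2$.*

*Proof.* Start all three environments from $h_{t_j}$, and let

$$
Q_n=\sum_{i=j}^nx_i^2,\qquad Z_n=\sum_{i=j}^nx_i\,(Y_i-p_i(\nu)).
$$

Under $\nu$, the process $Z$ is a martingale whose increments have conditional variance at most $x_i^2/4$. Under $\nu'$, the process $Z-Q$ is a martingale. Let $S$ be the first $n$ with $Q_n\ge640r^2$ or $|Z_n|\ge39r$. Since $|x_i|\le r$, the stopped processes satisfy $Q\le641r^2$ and $|Z|\le40r$. Using (1) for the first inequality, we have for every $n$

$$
\mathbb E_{\nu'}Q_{S\wedge n}=\mathbb E_{\nu'}Z_{S\wedge n}-\mathbb E_\nu Z_{S\wedge n}\le80r^2,\qquad \mathbb E_\nu Z_{S\wedge n}^2\le\tfrac{641}{4}r^2 .
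$$

Markov's inequality gives

$$
P_{\nu'}(S<\infty,\ Q_S\ge640r^2)\le\tfrac18,\qquad P_\nu(S<\infty,\ |Z_S|\ge39r)\le\tfrac18 .
$$

Passing to $\mu$ increases each probability by at most $1/4$, so $P_\mu(S<\infty)\le3/4$. In particular, $Q$ reaches $640r^2$ at a finite index with $\mu$-probability at most $3/4$.

Each time this happens, restart the sum at the next test. The same bound applies from there, because $\tilde d$ is a supremum over all histories. Each completed block contributes at most $641r^2$, so a total above $641r^2\ell$ requires $\ell$ completed blocks. ∎

Applying this along the edges of the forest controls the tests. Fix a root $c^*$ with $\mu\in B_{c^*}$, and let $K_m$ be the total number of $m$-tests.

**Lemma 3 (Few tests).** *For a sufficiently large absolute constant $C_1$, the following holds with probability at least $1-\delta/2$. The root $c^*$ is never excluded, and $K_m\le C4^mJ_m^2\Lambda_m$ for all $m$.*

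*Proof.* Fix $m$. We show that, outside an event of probability $\delta_m$, the $m$-tests do not exclude $c^*$ and $K_m$ obeys the bound. A union bound then finishes the proof.

*Strikes of $c^*$.* For $5\le k\le m+4$, let $y_{ik}$ be the maximum of $|p_i(s)-p_i(s^-)|$ over the level-$k$ descendants $s$ of $c^*$. All descendants of $c^*$ are within $1/4$ of $\mu$. Bounding the maximum of the squares by their sum, Lemma 2 gives

$$
\mathbb E_\mu\Big[\sum_{i\ge j}y_{ik}^2\,\Big|\,h_{t_j}\Big]\le C\,4^{-k}n_k(c^*).
$$

By Minkowski's inequality,

$$
\mathbb E_\mu\Big[\sum_{i\ge j}\Big(\sum_ky_{ik}\Big)^2\,\Big|\,h_{t_j}\Big]\le CJ_m(c^*)^2 .
$$

If test $i$ gives $c^*$ a strike, the responsible $\nu\in B_{c^*}$ is within $2^{-m}/8$ of a descendant of $c^*$ at level $m+4$. Telescoping along the ancestors of this descendant yields

$$
\sum_ky_{ik}>2^{-m}\big(\tfrac13-\tfrac18\big)>2^{-m}/5 .
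$$

Hence, from any test onwards, the expected number of strikes of $c^*$ is at most $b=C4^mJ_m(c^*)^2$, where we may take $b\ge1$. By Markov's inequality, $\lceil2b\rceil$ further strikes have conditional probability at most $1/2$. Restarting as in Lemma 2, $\ell\lceil2b\rceil$ strikes have probability at most $2^{-\ell}$. So, except with probability $\delta_m/4$, the root $c^*$ receives at most $C4^mJ_m(c^*)^2\Lambda_m$ strikes.

*Debt of $c^*$.* Let $\mathcal B$ be the set of tests of type (b). For $i\in\mathcal B$ let $c_i$ be the root charged, and put $\bar p_i=p_i(c_i)$. Let $\mathcal B^*=\{i\in\mathcal B:c_i=c^*\}$. Membership of $i$ in either set is known at time $t_i$. For $\mathcal I\in\{\mathcal B,\mathcal B^*\}$ and forecasts $g_i\in[0,1]$ known at time $t_i$, define

$$
Q(g,\mathcal I)=\sum(g_i-p_i(\mu))^2,\qquad X(g,\mathcal I)=\sum\big[(g_i-Y_i)^2-(p_i(\mu)-Y_i)^2\big],
$$

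with sums over $i\in\mathcal I$, $i\le n$. Then $X-Q=-2\sum(g_i-p_i(\mu))(Y_i-p_i(\mu))$. By Hoeffding's lemma, both processes $\exp(\pm(X-Q)-Q/2)$ are supermartingales under $\mu$. Put $u=\log(20/\delta_m)$. Ville's maximal inequality shows that, except with probability $\delta_m/10$,

$$
\tfrac12Q-u\le X\le\tfrac32Q+u\qquad\text{for all }n.\tag{4}
$$

We apply (4) to $p(c^*)$ and $\hat p$ on both index sets, and to $\bar p$ on $\mathcal B$. These five applications cost probability $\delta_m/2$. Lemma 2 also gives $\sum_i(p_i(c^*)-p_i(\mu))^2\le C\Lambda_m$, except with probability $\delta_m/4$. On the remaining event, $X(p(c^*),\mathcal I)\le C\Lambda_m$ for both index sets. The debt of $c^*$ therefore always satisfies

$$
X(p(c^*),\mathcal B^*)-X(\hat p,\mathcal B^*)\le C\Lambda_m .
$$

None of the constants so far depends on $C_1$. We choose $C_1$ larger than those in the bounds on the strikes and the debt. Then the $m$-tests never exclude $c^*$.

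*Number of tests.* A root exceeds its allowance of $m$-strikes by at most one. By (2), there are at most $C4^mJ_m^2\Lambda_m$ tests of type (a).

For type (b) we use the regret bound for exponential weights [CBL06, Section 3.3]. With square loss on $[0,1]$ and learning rate $1/2$, the cumulative loss of the weighted average of $n$ experts exceeds that of any one of them by at most $2\log n$, on every sequence. Thus

$$
X(\hat p,\mathcal B)\le X(p(c^*),\mathcal B)+2\log N_4 .
$$

Moreover, $X(\bar p,\mathcal B)-X(\hat p,\mathcal B)$ is the sum of all $m$-debts, which is at most $N_4(C_1\Lambda_m+1)$. By (4), both $Q(\hat p,\mathcal B)$ and $Q(\bar p,\mathcal B)$ are at most $CN_4\Lambda_m$. Hence

$$
\sum_{i\in\mathcal B}(\bar p_i-\hat p_i)^2\le CN_4\Lambda_m .
$$

Each term exceeds $4^{-m}/36$, so $|\mathcal B|\le C4^mN_4\Lambda_m\le C4^mJ_m^2\Lambda_m$. ∎

The next lemma uses the choice of tolerance. An episode may overestimate its value by $\eta$, but if it ends early, the next hypothesis promises $\eta$ more. These terms cancel, up to discounting, however many episodes fit into one horizon.

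**Lemma 4 (Optimism with tolerance).** *Suppose $t$ lies in an episode with $\mu\in\mathcal M_\sigma$. Let $\rho\in(t,\infty]$ be the next time at which a root is excluded. Then*

$$
\Delta_t\le\eta_t+D_t+\mathbb E_\mu\Big[2(1-\gamma)\sum_{s=t}^{\rho-1}\gamma^{s-t}\eta_s+\gamma^{\rho-t}\,\Big|\,h_t\Big].
$$

*Proof.* Let $G_t=V^*_{\nu^*}(h_t)-V^{\pi^\circ}_\mu(h_t)$, where $\nu^*$ belongs to the episode containing $t$. That episode has not ended, so

$$
V^*_\mu(h_t)\le U(h_t)\le V^*_{\nu^*}(h_t)+\eta_t .
$$

Hence $\Delta_t\le\eta_t+G_t$.

Let $R=(1-\gamma)\sum_{s=t+1}^\tau\gamma^{s-t-1}r_s$. The variable $R+\gamma^{\tau-t}V^*_{\nu^*}(h_\tau)$ is a $[0,1]$-valued function of $h_\tau$. Its mean under $\nu^*$ is $V^*_{\nu^*}(h_t)$, and by (1) its mean under $\mu$ differs from this by at most $D_t$. Subtracting $V^{\pi^\circ}_\mu(h_t)=\mathbb E_\mu[R+\gamma^{\tau-t}V^{\pi^\circ}_\mu(h_\tau)\mid h_t]$ gives

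$$
G_t\le D_t+\mathbb E_\mu\big[\gamma^{\tau-t}\big(V^*_{\nu^*}(h_\tau)-V^{\pi^\circ}_\mu(h_\tau)\big)\,\big|\,h_t\big].
$$

Put $\bar G_\tau=1$ if a root is excluded at time $\tau$, and $\bar G_\tau=G_\tau$ otherwise. In both cases $U(h_\tau)-V^{\pi^\circ}_\mu(h_\tau)\le\bar G_\tau$, where $U$ still refers to $\mathcal M_\sigma$. The stopping rule gives $V^*_{\nu^*}(h_\tau)\le U(h_\tau)-\eta\mathbf 1[\tau<\sigma+H]$. Therefore

$$
G_t\le D_t+\mathbb E_\mu\big[\gamma^{\tau-t}\big(\bar G_\tau-\eta\mathbf 1[\tau<\sigma+H]\big)\,\big|\,h_t\big].\tag{5}
$$

For $1\le\ell\le H$ we have $1-\gamma^\ell\mathbf 1[\ell<H]\le2(1-\gamma^\ell)$. At $t=\sigma$, (3) and (5) thus give

$$
G_\sigma\le\mathbb E_\mu\Big[2(1-\gamma)\sum_{s=\sigma}^{\tau-1}\gamma^{s-\sigma}\eta_s+\gamma^{\tau-\sigma}\bar G_\tau\,\Big|\,h_\sigma\Big].\tag{6}
$$

Drop the negative term in (5), and substitute (6) for each later episode that starts before $\rho$. This is allowed because $\mu$ survives until then. After $n$ substitutions the remainder is at most $\gamma^n$, and the claim follows. ∎

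Lemma 4 involves expected future tolerances, whereas Lemma 3 controls those that actually occur. The last lemma connects the two.

**Lemma 5 (Anticipated and realized costs).** *Let $x_t\in[0,1]$ be determined by $h_t$, and let $A_t=(1-\gamma)\mathbb E_\mu[\sum_{s\ge t}\gamma^{s-t}x_s\mid h_t]$. For $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$
\sum_tA_t\le2\sum_tx_t+2H\log(2/\beta).
$$

*Proof.* With $b=(1-\gamma)/\gamma$ we have $\mathbb E_\mu[A_{t+1}\mid h_t]=A_t+b(A_t-x_t)$. Since $1\le2-A_t\le2$,

$$
\mathbb E_\mu[2-A_{t+1}\mid h_t]=(2-A_t)\Big(1-b\,\frac{A_t-x_t}{2-A_t}\Big)\le(2-A_t)\,e^{-b(A_t/2-x_t)} .
$$

So $(2-A_t)\exp\big(b\sum_{s<t}(A_s/2-x_s)\big)$ is a nonnegative supermartingale whose initial value is at most $2$. By Ville's inequality it stays below $2/\beta$ with probability at least $1-\beta$. Take logarithms and use $1/b\le H$. ∎

*Proof* **(Theorem 1).** Let $e_s=1$ if a root is excluded at some time in $(s-H,s]$, and $e_s=0$ otherwise. Put $\eta_s=0$ if no environment survives at time $s$. For each $m$, apply Lemma 5 with $\beta=\delta_m$ to

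$$
x_s=\tfrac12\big((\eta_s-2^{-m})_++e_s\big).
$$

With probability at least $1-\delta$, all these conclusions and those of Lemma 3 hold. We work on that event.

Fix $\varepsilon$ and take $m=m(\varepsilon)$. Since $\gamma^H\le1/2$, we have $\gamma^{\rho-t}\le2(1-\gamma)\sum_{s\ge t}\gamma^{s-t}e_s$. Lemma 4 therefore gives

$$
\Delta_t\le\eta_t+D_t+2\cdot2^{-m}+4A_t .
$$

In an episode without an $m$-test, both $\eta_t=D_\sigma$ and $D_t$ are at most $2^{-m}$. Since $\varepsilon\ge8\cdot2^{-m}$, an $\varepsilon$-error in such an episode forces $A_t>2^{-m}$. Episodes last at most $H$ steps, so

$$
L(\varepsilon)\le HK_m+2^m\sum_tA_t\le HK_m+2^{m+1}\Big(\sum_sx_s+H\log\frac2{\delta_m}\Big).\tag{7}
$$

We have $(\eta-2^{-m})_+\le\sum_{j=1}^m2^{-j}\mathbf 1[\eta>2^{-j}]$. By (3), an episode with $\eta>2^{-j}$ contains a $j$-test. There are at most $N_4$ exclusions. Consequently

$$
\sum_sx_s\le H\sum_{j=1}^m2^{-j}K_j+HN_4\le CHJ_m^2\sum_{j=1}^m2^j\Lambda_j\le CH\,2^mJ_m^2\Lambda_m,
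$$

where the last step uses $\Lambda_j\le\Lambda_m+2\log(1+m-j)$. Inserting this into (7) gives $L(\varepsilon)\le CH4^mJ_m^2\Lambda_m$.

Finally, $2^m<16/\varepsilon$, $H\le2/(1-\gamma)$ and $|m-m(\varepsilon_0)|\le1+|\log_2(\varepsilon/\varepsilon_0)|$, while (2) gives $J_m\le2I_N(\varepsilon/512)$. ∎

## 3 Hard Classes

We now show that every factor in Theorem 1 is needed. Throughout this section $\gamma\ge1/2$, so that $1/8\le\gamma^H\le1/2$. The first result applies to an arbitrary profile of covering numbers.

**Theorem 6 (Lower bound).** *Let $n:(0,1]\to\{2,3,\dots\}$ be nonincreasing, and let $0<\varepsilon\le2^{-13}$ and $0<\delta\le1/32$. There is a finite class with $N(r)\le n(r)$ for all $r\in(0,1]$ that has the following property. For every agent there is an environment in the class in which, with probability greater than $\delta$,*

$$
L(\varepsilon)\ge\frac1C\,\frac{I_n(2^{12}\varepsilon)^2}{(1-\gamma)\,\varepsilon^2}\,\log\frac1\delta .
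$$

Theorem 1 with $\varepsilon_0=\varepsilon$ and Theorem 6 with $n(r)=\lfloor2r^{-d}\rfloor$ give the table in the introduction. The second result concerns the cost of treating all accuracies at once.

**Theorem 7 (The iterated logarithm is necessary).** *For each $d>2$ there are constants $A_d,b_d>0$, depending only on $d$, and a compact class with $N(r)\le A_dr^{-d}$ for $r\le1$ that has the following property. For every agent there is an environment in the class in which, with probability at least $1/8$,*

$$
\limsup_{\varepsilon\to0}\frac{\varepsilon^d\,L(\varepsilon)}{\log\log(1/\varepsilon)}\ge\frac{b_d}{1-\gamma}.
$$

Both proofs use *door environments*, which have the two actions *pass* and *open*. Time is divided into rounds of $2H$ steps.

- In the first $H$ steps of a round, the reward is $0$.
- The action at step $H+1$ is the only one that matters. After it a bit is drawn, and this bit is the reward in each of the last $H$ steps.
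- The bit is fair unless an unspent door $j$ is on offer and the agent opens it. In that case the bit is $1$ with probability $\frac12+g(j)$, and the door becomes *spent*.
- All observations are $0$, except that the last one in each round is an independent fair coin.

A *game* has an even number of doors and proceeds in stages. At the start of a stage all its doors are unspent, and they are offered cyclically, one per round. The stage is completed at the end of the round in which half of the doors have been spent. The coin of that round then decides whether a new stage starts or the game ends for good. A game *stalls* if one of its stages starts and is never completed.

There may be countably many games, in which case a fixed schedule gives infinitely many rounds to each. The function $g$ is defined on the doors of all games and has values in $[-\frac14,\frac14]$. We write $\nu_g$ for the resulting environment. On impossible histories the same rules apply, with the bits and coins read from their usual positions.

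**Lemma 8 (Door environments).**

1. *$\tilde d(\nu_g,\nu_{g'})\le3\|g-g'\|_2$.*
2. *If $g\le0$, then in $\nu_g$ every round in which the agent opens an unspent door with $g(j)\le-32\varepsilon$ contains at least $H$ $\varepsilon$-errors.*
3. *Almost surely in $\nu_g$, if a game stalls while a door with $g(j)\ge32\varepsilon$ stays unspent, then $L(\varepsilon)=\infty$.*

*Proof.* For $p,q\in[\frac14,\frac34]$, the Kullback–Leibler and $\chi^2$ divergences between Bernoulli distributions satisfy

$$
\mathrm{KL}(p\,\|\,q)\le\chi^2(p\,\|\,q)=\frac{(p-q)^2}{q(1-q)}\le\tfrac{16}3(p-q)^2.\tag{8}
$$

From any history, the expected number of remaining stages of a game, including the current one, is at most $2$. Each door is opened at most once per stage. By the chain rule, the KL divergence between the two futures is at most $\frac{32}3\|g-g'\|_2^2$ under any policy. Pinsker's inequality gives the first claim.

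Let $V^0(h)$ be the value of always passing from $h$ onwards. The difference $V^\pi_{\nu_g}(h)-V^0(h)$ is the expected sum, over future openings, of $g(j)$ times the discount weight of the rewards in that round. After step $i\le H$ of a round, the weight of that round is $\gamma^{H-i}(1-\gamma^H)\ge1/16$.

For the second claim, note that the percepts in the first $H$ steps are deterministic. After each of these steps it is thus already determined that the agent will open the door. Later openings contribute nothing positive, so $V^\pi_{\nu_g}\le V^0-2\varepsilon\le V^*_{\nu_g}-2\varepsilon$ at all $H$ times.

For the third claim, split $V^\pi_{\nu_g}-V^0$ into one share for each game. The games do not affect each other and the schedule is fixed, so one policy maximizes all shares simultaneously. The gap is therefore at least the shortfall in any single game.

Let $E_n$ be the event that no door of a given game is opened after time $n$. If that game stalls, some $E_n$ occurs. By Lévy's zero–one law, $P(E_n\mid h_t)\to1$ almost surely on $E_n$, so the agent's share from the game tends to $0$. The optimal share is at least $2\varepsilon$ whenever the unspent good door is on offer, and this happens infinitely often. ∎

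In the next construction, a door is good only because of many small contributions, one from each scale. Dividing its advantage among the scales in the best proportions produces the integral of $\sqrt n$.

*Proof* **(Theorem 6).** Put $a=32\varepsilon$, and let $m$ be the largest integer with $2^{-m}\ge64a$. For $0\le k\le m$, let $n_k$ be the largest power of two not exceeding $n(2^{-k})-1$. Then $n_k\ge n(2^{-k})/2$. Put

$$
w_k=2^{-k}\sqrt{n_k},\qquad W=\sum_{k=0}^mw_k\ \ge\ I_n(2^{-m})/\sqrt2\ \ge\ I_n(2^{12}\varepsilon)/\sqrt2 .
$$

Let $T$ be the largest power of two not exceeding $W^2/(24a)^2$. Since $W^2\ge4^{-m}n_m$, we have $T\ge2n_m$.

*The class.* Use one game with $T$ doors. Choose nested partitions $\mathcal P_0,\dots,\mathcal P_m$ of the doors, where $\mathcal P_k$ has $n_k$ blocks of equal size. For $\theta\in\mathcal P_m$, let $\theta_k$ be the block of $\mathcal P_k$ containing $\theta$. The class consists of the environments given by

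$$
g_0=-a\qquad\text{and}\qquad g_\theta=-a+\sum_{k=0}^m\frac{2aw_k}{W}\,\mathbf 1_{\theta_k}\quad(\theta\in\mathcal P_m).
$$

We have $|g_\theta|\le a$ everywhere and $g_\theta=a$ on $\theta$. The $k$th summand has $\ell_2$ norm $2^{-k}\cdot2a\sqrt T/W\le2^{-k}/12$. In particular $\|g_\theta-g_0\|_2\le1/6$.

If $\theta_k=\theta'_k$, then $\|g_\theta-g_{\theta'}\|_2\le2^{-k}/6$, so by Lemma 8 the two environments are within $2^{-k-1}$ of each other. For $2^{-k-1}<r\le2^{-k}$ with $k\le m$, it follows that $N(r)\le n_k+1\le n(r)$. For smaller $r$ we use that the class has only $n_m+1\le n(r)$ members.

*The errors.* Fix an agent, and write $P_0$ and $P_\theta$ for the resulting measures. Let $s=\lfloor(\log_2(1/\delta)-2)/3\rfloor\ge1$, so that $\delta\le2^{-3s-2}$. Let $F$ be the event that the game stalls in one of its first $s$ stages. Let $F_\theta\subseteq F$ be the event that, in addition, a door of $\theta$ stays unspent in that stage. If $P_\theta(F_\theta)>\delta$ for some $\theta$, we are done by Lemma 8(3). So assume $P_\theta(F_\theta)\le\delta$ for all $\theta$.

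Let $Z$ be the likelihood ratio of $P_0$ to $P_\theta$ over the first $s$ stages. It is a product of at most $sT/2$ bounded factors, one for each opening. By (8), the factor for door $j$ has conditional second moment at most $\exp(\frac{16}3(g_\theta(j)-g_0(j))^2)$ under $P_\theta$. Each door contributes at most $s$ factors, so

$$
\mathbb E_\theta Z^2\le\exp\big(\tfrac{16}3s\|g_\theta-g_0\|_2^2\big)\le2^s .
$$

The event $F_\theta$ is determined by the first $s$ stages. By Cauchy–Schwarz,

$$
P_0(F_\theta)=\mathbb E_\theta[Z\mathbf 1_{F_\theta}]\le\sqrt{2^s\delta}\le2^{-s-1}.
$$

On $F$, more than half of the doors stay unspent, so $F_\theta$ occurs for at least half of the blocks $\theta$. Averaging over $\theta$ gives $P_0(F)\le2^{-s}$.

With probability at least $2^{1-s}$, no coin ends the game after one of the first $s-1$ stages. In that case either $F$ occurs or $s$ stages are completed. Hence, under $P_0$, the agent completes $s$ stages with probability at least $2^{-s}>\delta$. By Lemma 8(2) it then makes at least $sHT/2$ $\varepsilon$-errors. Since $T\ge W^2/(2(24a)^2)$ and $s\ge\log(1/\delta)/C$, this is the stated bound. ∎

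*Proof* **(Theorem 7).** Use games $m=1,2,\dots$, where the doors of game $m$ are the strings in $\{0,1\}^m$. Let $a_m=\kappa2^{-m/d}$. Define $g_0=-a_m$ on all doors of game $m$. For $\theta\in\{0,1\}^{\mathbb N}$, let $g_\theta$ agree with $g_0$, except that $g_\theta(\theta_{1:m})=a_m$ for every $m$.

By Lemma 8(1), we can choose $\kappa\le1/4$, depending only on $d$, so that $\tilde d(\nu_{g_\theta},\nu_{g_0})\le1/8$ for all $\theta$. Sequences that share their first $m$ bits give environments at distance $O(2^{-m/d})$. The class is therefore a continuous image of the Cantor set together with one further point. It is compact, and $N(r)=O(r^{-d})$.

Fix an agent and let $F$ be the event that some game stalls. Let $F_\theta$ be the event that some game $m$ stalls with door $\theta_{1:m}$ unspent.

Suppose first that $P_0(F)\ge1/2$. On $F$, the event $F_\theta$ occurs for a set of $\theta$ of uniform measure at least $1/2$. By Fubini's theorem, some $\theta$ has $P_0(F_\theta)\ge1/4$, and hence $P_\theta(F_\theta)\ge1/8$. By Lemma 8(3), $P_\theta$-almost surely on this event $L(\varepsilon)=\infty$ for all small $\varepsilon$.

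Suppose instead that $P_0(F)<1/2$. Draw in advance the coins that each game will consult. The numbers $S_m$ of stages that they allow are independent, with $P(S_m\ge s)=2^{1-s}$. By the second Borel–Cantelli lemma, almost surely $S_m\ge\log_2m$ for infinitely many $m$. Outside $F$, all these stages are completed. With $\varepsilon_m=a_m/32$, Lemma 8(2) then gives, under $P_0$ and for infinitely many $m$,

$$
L(\varepsilon_m)\ge H2^{m-1}\log_2m=\frac H2\Big(\frac{\kappa}{32\,\varepsilon_m}\Big)^d\log_2m .
$$

Since $\log m\sim\log\log(1/\varepsilon_m)$, the claim follows. ∎

## 4 Liberal Agents

Algorithm 2 of [SH12] keeps those environments whose likelihood has never fallen below $z$ times the largest likelihood. At every step it acts optimally for the survivor with the highest optimal value. Such an agent can pursue many tiny promises within one horizon, each made by a different hypothesis, and the resulting losses add up.

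**Proposition 9 (The cost of reconsidering).** *Let $d>0$, $\gamma\ge1/2$ and $0<\varepsilon\le1/384$. There is a finite class with $N(r)\le1+(2/r)^d$, and an environment in it, in which the liberal agent with any threshold $z\le1/6$ almost surely has*

$$
L(\varepsilon)\ge\Big(\frac{H}{64\,\varepsilon}\Big)^d-H .
$$

For $d>1$ this is superlinear in $H$, whereas the bound of Theorem 1 for the same classes is linear in $H$.

*Proof.* Let $q=64\varepsilon/H\le1/12$ and $n=\lfloor q^{-d}\rfloor$. There are $n$ doors, which can be opened once each, in order. Passing gives reward $1/2$, as does any action once the doors are used up. Opening a door has one of three results: it starts a run of $H$ rewards equal to $1$, it starts a run of $H$ rewards equal to $0$, or it gives a single reward of $1/2$. Actions have no effect during a run.

In $\mu$, the two runs have probabilities $q$ and $2q$ at every door. The environment $\nu_i$ differs only at door $i$, where they have probabilities $3q$ and $2q$. Since $\tilde d(\nu_i,\mu)\le2q$, the class $\{\mu,\nu_1,\dots,\nu_n\}$ has the stated covering numbers. The likelihood ratio of $\nu_i$ to $\mu$ always lies in $[1/2,3]$, so nothing is ever excluded.

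When door $i$ is available, $\nu_i$ has optimal value $\frac12+q(1-\gamma^H)$, which is attained only by opening it at once. Every other environment has a smaller optimal value. The agent therefore opens a door at every opportunity.

In $\mu$ the optimal value at these times is $1/2$. If at least $H$ doors remain, the gap is at least

$$
q(1-\gamma^H)\sum_{k=0}^{H-1}\gamma^k(1-3q)^k\ \ge\ \frac q2\cdot\frac H8\,(1-3qH)\ \ge\ \frac{qH}{32}=2\varepsilon .
$$

This gives at least $n-H+1\ge q^{-d}-H$ errors. ∎

## 5 Conclusions

For classes that are compact in total variation over entire futures, the worst-case number of errors is determined by the integral of the square root of the covering numbers. A covering profile guarantees the finite-class rate $\varepsilon^{-2}$ exactly when this integral converges at zero. An optimistic agent attains the bound by excluding cells of a fixed size and by changing plans only for gains that exceed the disagreement about its current plan.

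The lower bounds are worst-case statements for a given covering profile, and individual classes can be easier. They concern deterministic agents, and do not cover agents whose values average over their own future randomization. The optimal rate for such agents, and efficient versions of Algorithm 1, remain to be found.
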